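# Sampling Lattice Circuits in Growing Dimension: Lower Bounds and Cutoff

Claude

*Autonomous unpublished manuscript*

Martin and Randall used disjoint decomposition to show that a local Markov chain on the circuits of length $2n$ in $\mathbb Z^d$ has spectral gap $\Omega(1/(dn^8))$ when $d\le n$. We show that the gap has order $n^{-3}$ for all $n$ and $d$, with constants independent of the dimension. For every sequence $d=d(n)$, we prove that the mixing time is at least $(16/\pi^2-o(1))\,n^3\log(n\min\{n,d\})$. We give a matching upper bound, and hence cutoff, whenever $|\log(d/n)|\ge(\log\log n)^2$. Outside this window, the leading term of the mixing time grows with the dimension for $d<n$ and is independent of the dimension for $d>n$.

## 1. Introduction

A decomposition argument bounds the mixing time of a Markov chain in terms of its restrictions to pieces of the state space and its projection onto the set of pieces. Such arguments often give a polynomial bound without revealing the true rate. Circuits in $\mathbb Z^d$ were the first application of the disjoint decomposition theorem of Martin and Randall [14], whose bound is polynomial in both the length and the dimension. We ask how far the dependence on these two parameters can be improved.

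### 1.1. The model

A circuit is a word of length $2n$ in the letters $a_1^{\pm1},\dots,a_d^{\pm1}$ in which $a_i$ and $a_i^{-1}$ occur equally often for each $i$. We call $i$ the *colour* of these letters. The chain of [14] has transition matrix $P$ and uniform stationary distribution $\pi$.

**One step of the chain.**

1. Choose $x\in[2n-1]$ uniformly.
2. With probability $1/4$, *swap* the letters at $x$ and $x+1$.
3. With probability $1/4$, attempt a *rotation* instead: if these letters read $a_ia_i^{-1}$, replace them by $a_ja_j^{-1}$, with $j$ uniform in $[d]$.
4. Otherwise keep the word.

Let $\tau(\varepsilon)$ be the worst-case total variation mixing time. For $d\le n$, Theorem 4.6 of [14] gives $\mathrm{Gap}(P)=\Omega(1/(dn^8))$ and $\tau(1/4)=O(dn^9\log 2d)$.

### 1.2. The results

**Theorem 1.1.** *For all $n,d\ge1$,*
$$\frac1{224\,n^3}\le \mathrm{Gap}(P)\le\frac1{n^3},\qquad \tau(\varepsilon)=O\big(n^3(\log^2(2nd)+\log\varepsilon^{-1})\big).$$

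**Theorem 1.2.** *For every sequence $d=d(n)$ and every fixed $\varepsilon\in(0,1)$,*
$$\tau(\varepsilon)\ge\Big(\frac{16}{\pi^2}-o(1)\Big)n^3\log\big(n\min\{n,d\}\big).$$

**Theorem 1.3.** *If $|\log(d/n)|\ge(\log\log n)^2$, then for every fixed $\varepsilon\in(0,1)$,*
$$\tau(\varepsilon)\sim\frac{16}{\pi^2}\,n^3\log\big(n\min\{n,d\}\big).$$

In particular, for $d=n^{\alpha+o(1)}$ with $\alpha\neq1$, cutoff occurs at $\frac{16}{\pi^2}(1+\min\{\alpha,1\})\,n^3\log n$.

### 1.3. Outline of the proofs

As in [14], we partition words by their *trace*, the number of pairs of each colour. Section 3 treats walks with arbitrary endpoints and proves Theorem 1.1.

Section 4 gives the upper bound in low dimension. Entropy within the restrictions decays at the optimal rate. Up to small errors, the entropy of the projection can be charged to unusually large Fourier coefficients of the walk. We choose these coefficients so that rotations leave them unchanged.

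Section 5 proves the lower bound with one such coefficient. Its variance depends on how quickly the initial colour disappears, which we estimate with a matching cost.

Section 6 gives the upper bound in high dimension. There, two letters created together are rarely rotated with other letters, and this permits a coupling.

### 1.4. Related work

The closest earlier result is due to Caputo and Sohier [3]. They study a heat bath chain on the same state space, viewed as a directed polymer. For fixed $d$ they prove a diffusive log-Sobolev inequality and a mixing time of order $n^3\log n$ steps, up to constants depending on $d$. Our concern is that dependence, including dimensions much larger than $n$.

For adjacent transpositions alone, Wilson [17] found the order of the mixing time and Lacoin [11] proved cutoff. Recent cutoff results treat the shuffle on a cycle [6] and exclusion on more general graphs [9]. Those processes conserve the number of particles of each type.

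We borrow several ideas. Decomposition of entropy appears in [10]. Section 4.1 follows the two-scale approach of [8], with a local averaging step from the theory of hydrodynamic limits. The lower bound adapts Wilson's eigenfunction method [17]. The swaps in Section 6 are coupled as in Aldous [1].

## 2. Mixing machinery

Throughout, put
$$N=2n,\quad \kappa=\frac nd,\quad \Lambda=\log n,\quad \lambda=2-2\cos\frac\pi N,\quad t_*=\frac{\log(n\min\{n,d\})}{2\lambda}.$$
The letter $C$ denotes absolute constants. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$.

### 2.1. Continuous time

Give each edge $\{x,x+1\}$ a swap clock and a rotation clock, both of rate one. The generator $\mathcal L$ satisfies $P=I+\mathcal L/(4(N-1))$. Write $\sigma^x$ for the result of a swap, and $\sigma^{x,j}$ for the result of an attempted rotation to colour $j$. The Dirichlet form is $\mathcal E=\mathcal E_S+\mathcal E_R$, where
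$$\mathcal E_S(g)=\frac12\sum_x E\,(g(\sigma^x)-g(\sigma))^2,\qquad \mathcal E_R(g)=\frac1{2d}\sum_{x,j}E\,(g(\sigma^{x,j})-g(\sigma))^2 .$$

The matrix $P$ has holding probabilities at least $1/2$, and $4(N-1)t_*$ is asymptotic to the expression in Theorem 1.3. By the comparison of lazy and continuous chains in [4, Proposition 3.2], it suffices to work in continuous time. For fixed $\varepsilon>0$, we must show that the distance to $\pi$ tends to $1$ at time $(1-\varepsilon)t_*$ and, in the range of Theorem 1.3, to $0$ at time $(1+\varepsilon)t_*$.

### 2.2. Entropy

Let $\mathrm{Ent}(f)=Ef\log f-Ef\log Ef$. If $\mu=g^2\pi$ is a probability measure, its relative entropy is $H(\mu\mid\pi)=\mathrm{Ent}(g^2)$. We use the chain rule, tensorization, Pinsker's inequality and the following standard bounds, valid for any reference measure $\pi$ (see [7, 12]):
$$E_\mu F\le H(\mu\mid\pi)+\log E_\pi e^F,\tag{2.1}$$
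$$\mathrm{Ent}(g^2)\le(2+\log(1/\pi_{\min}))\,\mathrm{Var}(g).\tag{2.2}$$
If our chain has law $g_t^2\pi$ and relative entropy $H(t)$ at time $t$, then
$$H'(t)\le-4\mathcal E(g_t),\qquad H(0)\le N\log 2d.\tag{2.3}$$

### 2.3. Tokens

Think of the letters as carried by distinguishable *tokens*. Swaps move tokens, rotations recolour them, and their signs never change. Two tokens are *hit* when the rotation clock between them rings with the positive token on the left. A hit is a rotation if their colours agree.

The tokens perform the adjacent transposition shuffle. On $\ell$ positions its gap is $2-2\cos(\pi/\ell)$ [2]. Together with the log-Sobolev inequality for random transpositions [7] and the usual path comparison, this gives
$$\mathrm{Var}(g)\le\tfrac14\ell^2\mathcal E_S(g),\qquad \mathrm{Ent}(g^2)\le C\ell^2\log\ell\;\mathcal E_S(g).\tag{2.4}$$

A single token performs simple random walk on $[N]$. At time $t$ it occupies a given site with probability at most $C((1+t)^{-1/2}+N^{-1})$. It travels further than $\Lambda^2\sqrt{1+t}$ by then with negligible probability. For a fixed set of tokens, the probability that several given sites are all occupied is at most the product of the occupation probabilities [13, Section VIII.1].

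Let $u_t(x,y)$ be the probability that independent walks from $x$ and $y$ have not met by time $t$. Realizing the walks as coalescing walks shows that $u_t$ satisfies the triangle inequality. Moreover,
$$u_t(x,y)\le Ce^{-\lambda t},\qquad u_t(x,x+1)\le C(1+t)^{-1/2}.\tag{2.5}$$
For the first bound, the killed walk on $\{x<y\}$ has transition probabilities $O(N^{-2})$ at time $N^2$. Its eigenfunctions are antisymmetrized products of one-walk eigenfunctions, so its smallest eigenvalue is $\lambda$. The second bound is the standard hitting estimate [12, Chapter 17] for the distance between the walks, which is a supermartingale until they meet.

## 3. The spectral gap in every dimension

In this section the chain runs on the words of length $\ell\ge2$ with a prescribed sum $q\in\mathbb Z^d$. Let $m_i$ and $m_i'=m_i+|q_i|$ be the smaller and the larger of the numbers of letters $a_i$ and $a_i^{-1}$. The trace $m=(m_i)$ has a fixed total $M$, and its law is
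$$\bar\pi(m)\propto\prod_i\frac1{m_i!\,m_i'!}.$$

### 3.1. The projection

When $M\ge1$, choose a colour $I$ with probability $m_I/M$ and put $y=m-e_I$.

**Lemma 3.1.**

(a) *We have $\bar\pi\le e(M+1)\nu$ for a product measure $\nu$ under which each $m_i$ is a sum of independent Bernoulli variables. The means $\bar m_i$ sum to $M$, and some number $\bar m_0$ satisfies $\bar m_i\le\bar m_0\le\bar m_i+|q_i|$ for all $i$.*

(b) *For $M\ge1$ and $G\ge0$,*
$$\mathrm{Var}(G)\le M\,E\,\mathrm{Var}(G\mid y),\qquad \mathrm{Ent}(G^2)\le(2+\log(d\ell))\,M\,E\,\mathrm{Var}(G\mid y).$$

**Proof.** The product formula for Bessel functions [15, Section 15.41] gives summable positive numbers $c_{ir}$ with
$$\sum_{k\ge0}\frac{|q_i|!\,z^k}{k!\,(k+|q_i|)!}=\prod_{r\ge1}(1+c_{ir}z).$$
Let $\nu(m_i=k)$ be proportional to the $k$th term on the left, with $z\ge0$ chosen so that the means sum to $M$. The product formula gives the Bernoulli representation.

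The law $p$ of $\sum m_i$ is log-concave. By Jensen's inequality, $-\log p(M)$ is at most its Shannon entropy. Comparison with a geometric law bounds this by $\log(e(M+1))$. Conditioning on the sum gives $\bar\pi\le e(M+1)\nu$. Take $\bar m_0$ to be the mean corresponding to $q_i=0$. The inequalities between the means follow from monotone likelihood ratios.

For (b), weight the $M$-subsets $S$ of pairs $(i,r)$ by $\prod_S c_{ir}$. Their colour counts have law $\bar\pi$. After truncating the range of $r$, this is a weighted uniform matroid, and so is strongly log-concave. For such measures, Cryan, Guo and Mousa [5, Lemma 11] show that deleting a uniform element contracts relative entropy by a factor $1-1/M$. Apply the chain rule, coarsen the conditioning to $y$, and remove the truncation. This gives
$$\mathrm{Ent}(f)\le M\,E\,\mathrm{Ent}(f\mid y).$$
Linearizing gives the variance bound. Given $y$, the probability that $I=i$ is proportional to $1/(y_i+|q_i|+1)$, and hence is at least $1/(d\ell)$. Now use (2.2). □

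Partition the positions into intervals, called *blocks*, with lengths $\ell_b\le\ell_{\max}$. Let $A_{ib}$ and $B_{ib}$ count $a_i$ and $a_i^{-1}$ in block $b$. Let $R_i$ count the occurrences of $a_ia_i^{-1}$ lying within a block. For $g\ge0$ and $m_i\ge1$, define
$$w_i=\frac{\ell}{m_im_i'}\sum_b\frac{A_{ib}B_{ib}}{\ell_b},$$
$$G^2=E[g^2\mid m],\qquad G_i^2=E[g^2w_i\mid m],\qquad \tilde G_i^2=\frac{\ell}{m_im_i'}E[g^2R_i\mid m].$$
With a single block, $w_i=1$ and $G_i=G$.

**Lemma 3.2.**

(a) *There are $h_i(m)\ge0$ with $E\sum_ih_i\le2\mathcal E_S(g)$ and $m_i(G_i-\tilde G_i)^2\le\ell\,\ell_{\max}h_i$.*

(b) *We have*
$$M\,E\,\mathrm{Var}(G\mid y)\le3E\sum_im_i(G-G_i)^2+6\ell\,\ell_{\max}\mathcal E_S(g)+6\ell\,\mathcal E_R(g).$$

**Proof.** Fix $m$ and arrange the tokens uniformly. Let $p$ range over the $m_i$ tokens of colour $i$ with the less frequent sign, and $p'$ over the other $m_i'$. Ties are broken arbitrarily.

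If $p$ and $p'$ lie in block $b$, slide $p$ next to $p'$ so that they read $a_ia_i^{-1}$, and call the result $\sigma^{pp'}$. This map is $\ell_b$-to-one. The triangle inequality in $L^2$ therefore gives
$$(G_i-\tilde G_i)^2\le\frac{\ell}{m_im_i'}\,E\Big[\sum_b\frac1{\ell_b}\sum_{p,p'\text{ in }b}(g(\sigma)-g(\sigma^{pp'}))^2\;\Big|\;m\Big].$$
Let $\Delta_p$ be the squared change in $g$ when $p$ is swapped with its right neighbour, or zero if there is none. Condition on the block of $p$ and on the order of all other tokens. By Cauchy–Schwarz, each squared difference above is at most $\ell_b^2$ times the conditional mean of $\Delta_p$. This proves (a), with $h_i=\sum_pE[\Delta_p\mid m]$.

For (b), let $\Omega_y$ be the set of words of length $\ell-2$ with sum $q$ and trace $y$. Write $\omega[x,i]$ for $\omega$ with $a_ia_i^{-1}$ inserted at positions $x,x+1$. Counting words shows that
$$\tilde G_i(y+e_i)^2=\frac1{(\ell-1)|\Omega_y|}\sum_{\omega\in\Omega_y}\sum_xg(\omega[x,i])^2,$$
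where $x$ ranges over edges within blocks. Let $s(y)^2$ be the average of this expression over $i\in[d]$.

The words $\omega[x,i]$ and $\omega[x,j]$ differ by a rotation. Another use of the triangle inequality gives
$$E\sum_im_i\big(\tilde G_i(m)-s(m-e_i)\big)^2\le2\ell\,\mathcal E_R(g).$$
Finally, $M\,E\,\mathrm{Var}(G\mid y)\le E\sum_im_i(G(m)-s(m-e_i))^2$. Split the last difference at $G_i$ and $\tilde G_i$. □

### 3.2. Bounding the gap

Apply Lemmas 3.1 and 3.2 with a single block, and use (2.4) for the restrictions. This gives the following theorem.

**Theorem 3.3.** *For every $\ell$, $d$ and $q$,*
$$\mathrm{Var}(g)\le7\ell^2\mathcal E(g),\qquad \mathrm{Ent}(g^2)\le C\ell^2\log(d\ell)\,\mathcal E(g).$$

For the first bound, take $g=1+\eta f$ and let $\eta\to0$. The lemmas then give $\mathrm{Var}(E[f\mid m])\le6\ell^2\mathcal E(f)$.

**Proof of Theorem 1.1.** Theorem 3.3 gives $\mathrm{Gap}(P)\ge1/(28N^2(N-1))\ge1/(224n^3)$. Rotations preserve signs, so
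$$\sum_x\mathrm{sign}(\sigma_x)\cos\big(\pi(x-\tfrac12)/N\big)$$
is an eigenfunction of $-\mathcal L$ with eigenvalue $\lambda$. Hence $\mathrm{Gap}(P)\le\lambda/(4(N-1))\le n^{-3}$.

The mixing bound follows from the log-Sobolev bound on $L^2$ distance [7, Theorem 3.7]. It passes to $P$ because the eigenvalues of $P$ are nonnegative. □

## 4. The upper bound in low dimension

We return to circuits. In this section we assume $\kappa\ge\exp((\log\Lambda)^2)$, so that $\kappa$ exceeds every fixed power of $\Lambda$.

### 4.1. The restrictions

We need the entropy bound in (2.4) with its sharp constant. A small additive error is harmless.

**Lemma 4.1.** *Uniformly over $g\ge0$ on the permutations of $N$ tokens with $Eg^2=1$,*
$$\mathrm{Ent}(g^2)\le(2+o(1))\lambda^{-1}\mathcal E_S(g)+o(1).$$

**Proof.** Let $U_1,\dots,U_N$ be independent and uniform on the circle $\mathbb R/2\mathbb Z$. Order the tokens by $|U_p|\in[0,1]$, and let $F(U)$ be the value of $g^2$ at this ordering.

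Put $Y=U+Z$, where the $Z_p$ are independent with density proportional to $N^{-|z|}$. Write $\varphi$ for their joint density, and put $\hat F=\varphi*F$. Then
$$\mathrm{Ent}(g^2)=E\,\mathrm{Ent}(F\mid Y)+\mathrm{Ent}(\hat F).$$

*The local term.* The $U_p$ are independent given $Y$. By tensorization we may fix $Y$ and every coordinate of $U$ but $U_p$, and then sum over $p$.

The other coordinates cut $[0,1]$ at points $t_1<\dots<t_{N-1}$. Let $s$ be the shortest cell length, and let $D=\max_x|t_x-x/N|$. Write $g_x$ for the value of $g$ when $p$ lies in cell $x$. Each cell has conditional probability at least $s/N$, so (2.2) applies with the factor $2+\log(N/s)$.

Resampling $U_p$ given $Y_p$ displaces it by a variable $\zeta$, independent of $U$, with $E\zeta^2=O(\log^{-2}N)$. Given $\zeta$ and the cut points, the move crosses at most $N(|\zeta|+2D)+1$ cut points. It crosses any particular one with probability at most $2|\zeta|$. By Cauchy–Schwarz, the contribution of $p$ is at most
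$$C\,E\Big[\log(N/s)\,|\zeta|\,\big(N|\zeta|+ND+1\big)\sum_x(g_{x+1}-g_x)^2\Big].$$
The cut points are independent of the order of the other tokens. Also $E\log^2(N/s)=O(\log^2N)$ and $ED^2=O(1/N)$. Since $\sum_pE\sum_x(g_{x+1}-g_x)^2=2N\mathcal E_S(g)$, we obtain
$$E\,\mathrm{Ent}(F\mid Y)\le CN^2\mathcal E_S(g)/\log N.\tag{4.1}$$

*The smoothed term.* Put $v=\nabla\log\hat F$, $\hat v=\varphi*v$ and $\mathcal I=\int\hat F|v|^2$. Each coordinate of $v$ is bounded by $\log N$. The sharp log-Sobolev inequality on the circle [16] tensorizes to give
$$\mathrm{Ent}(\hat F)\le\mathcal I/(2\pi^2).\tag{4.2}$$

By symmetry, $\hat v_p$ vanishes when $u_p\in\{0,1\}$, and $\mathcal I=-\int_{[0,1]^N}F\operatorname{div}\hat v$. The function $F$ is constant on the simplex belonging to each ordering $\sigma$. If tokens $p,p'$ are at $x,x+1$, let $\alpha_x(\sigma)$ be the mean of $\hat v_p-\hat v_{p'}$ on the face $u_p=u_{p'}$ of that simplex. The divergence theorem gives
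$$\mathcal I=\frac N2\sum_xE\big[(g(\sigma^x)^2-g(\sigma)^2)\,\alpha_x\big].$$
With $S=\sum_xE[g^2\alpha_x^2]$, Cauchy–Schwarz yields
$$\mathcal I\le(2N^2\mathcal E_S(g)\,S)^{1/2}\le2N^2\mathcal E_S(g)+S/4.\tag{4.3}$$

It remains to show that $S$ is at most about $2\mathcal I$. Let $b_p(\sigma)$ be the mean of $\hat v_p$ on the simplex of $\sigma$. Let $\beta_p(\sigma)$ be $1/N$ plus the square root of the mean of $\varphi*v_p^2$ there. Put $h=\lceil\log N\rceil$. Then $|b_p|\le\beta_p$ and
$$\sum_pE[g^2\beta_p^2]\le(1+1/h)\,\mathcal I+(1+h)/N.\tag{4.4}$$

We claim that the mean of $\hat v_p$ changes by at most $N^{-1/3}\beta_p(\sigma)$ if we replace the simplex by one of the faces above, or permute at most $h+1$ consecutive tokens.

Take $u$ uniform in the simplex. To obtain a uniform point $u'$ of the face, collapse one spacing and rescale the others. For a permutation, reassign the coordinates. With probability $1-O(N^{-3})$ all spacings are at most $4\log N/N$, and then $|u-u'|^2=O(\log^2N/N)$. On this event, the $\chi^2$ divergence of $\varphi(\cdot-u')$ from $\varphi(\cdot-u)$ is at most
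$$\exp(C|u-u'|^2\log^2N)-1\le N^{-2/3}.$$
Hence $|\hat v_p(u')-\hat v_p(u)|\le N^{-1/3}(\varphi*v_p^2(u))^{1/2}$. Averaging proves the claim.

Now cut $[N]$ at one residue class modulo $h$, forming windows that share their endpoints. Fix a window $W$ and the arrangement outside it. Let $c_p$ and $\bar g$ be the averages of $b_p$ and $g$ over the orderings of $W$. By the claim,
$$g\alpha_x=\bar g\,(c_p-c_{p'})+(g-\bar g)(c_p-c_{p'})+O\big(N^{-1/3}g\,(\beta_p+\beta_{p'})\big).$$
In a uniform ordering of $W$, the sum of $(c_p-c_{p'})^2$ over its edges has mean
$$2\sum_{p\in W}c_p^2-\frac2{|W|}\Big(\sum_{p\in W}c_p\Big)^2\le2\sum_{p\in W}c_p^2 .$$

We apply $(r_1+r_2+r_3)^2\le(1+1/h)r_1^2+4h(r_2^2+r_3^2)$ to the three terms. For the first, use $\bar g^2\le\overline{g^2}$ and $|c_p|\le(1+N^{-1/3})\beta_p$. For the second, use $|c_p|\le h$ and the variance bound (2.4) in $W$. Sum over windows and average over the residue class, so that each position is counted at most $1+1/h$ times. With (4.4), this gives
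$$S\le(2+O(1/h))\,\mathcal I+O(h^6)\,\mathcal E_S(g)+o(1).$$
Thus (4.3) gives $\mathcal I\le(4+o(1))N^2\mathcal E_S(g)+o(1)$. Combine this with (4.1) and (4.2). □

### 4.2. Fourier coefficients preserved by rotations

The calculations in this subsection hold for every $d$. For $1\le k\le N-2$, put
$$\theta_k(x)=\cos\frac{\pi k(x-1/2)}{N-1},\qquad \lambda_k=2-2\cos\frac{\pi k}{N-1}\ge\lambda,$$
$$\Phi_{ik}=\sum_{x:\,\sigma_x=a_i}\theta_k(x)-\sum_{x:\,\sigma_x=a_i^{-1}}\theta_k(x-1).$$
Because of the shift in the second sum, an adjacent pair $a_ia_i^{-1}$ contributes zero. Rotations therefore preserve $\Phi_{ik}$.

Under swaps, each token's contribution satisfies the eigenvalue equation. The only exceptions are a positive token at $N$ and a negative token at $1$. At most $4m_i$ swaps change $\Phi_{ik}$, each by at most $2\sqrt{\lambda_k}$. Hence
$$|\mathcal L\Phi_{ik}+\lambda_k\Phi_{ik}|\le2\lambda_k,\qquad \sum_x(\Phi_{ik}(\sigma^x)-\Phi_{ik}(\sigma))^2\le16\lambda_km_i.\tag{4.5}$$

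The indicator of an initial segment of $[N-1]$ has coefficient at most $1/k$ in absolute value on $\theta_k$. Its constant term contributes nothing for a circuit. So the sum $q_{ib}=A_{ib}-B_{ib}$ of any block satisfies
$$|q_{ib}|\le4+2\sum_k|\Phi_{ik}|/k.\tag{4.6}$$

### 4.3. The projection

Put $z_0=\kappa\Lambda^{-15}$. Define an even function $\psi$ by $\psi(0)=\psi'(0)=0$ and
$$\psi''(z)=2\min\{1,e^{(|z|-z_0)/\sqrt\kappa}\}.$$
Then $(|z|-z_0)_+^2\le\psi(z)\le z^2$. For a probability measure $\mu=g^2\pi$, write
$$H=H(\mu\mid\pi),\qquad V_k=\frac{\Lambda^{33}}\kappa\,E_\mu\sum_i\psi(\Phi_{ik}),\qquad V=\max_kV_k.$$

**Lemma 4.2.** *Uniformly in $\mu$, the entropy of the projection satisfies*
$$\mathrm{Ent}(G^2)\le o(1)\,\big(N^2\mathcal E(g)+H+V+1\big).$$

**Proof.** Put $\delta=\Lambda^{-5}$. Let $D_i$ be the largest deviation from $\kappa x/N$ of the number of letters $a_i$, or of letters $a_i^{-1}$, in the first $x$ positions, over all $x$. Call colour $i$ *bad* if $D_i>\delta\kappa$, and put $U=\sum_{i\text{ bad}}D_i$.

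*Step 1: reduction to $U$.* Use $K=\lceil\Lambda^2\rceil$ blocks of nearly equal length. Write $\mu_m$ and $\pi_m$ for the measures conditioned on the trace. Lemmas 3.1 and 3.2 give
$$\mathrm{Ent}(G^2)\le C\Lambda\Big(\frac{N^2}K\mathcal E(g)+\sum_m\mu(m)\sum_im_i\big(1-\sqrt{E_{\mu_m}w_i}\,\big)^2\Big).\tag{4.7}$$
Always $0\le w_i\le2K$. If $|m_i-\kappa|>\delta\kappa$, then colour $i$ is certainly bad, and its term is at most $2Km_i$.

For the other colours, put $\alpha_b=A_{ib}-m_i\ell_b/N$ and $\beta_b=B_{ib}-m_i\ell_b/N$. Then
$$w_i-1=\frac N{m_i^2}\sum_b\frac{\alpha_b\beta_b}{\ell_b}.$$
Let $\xi_i$ be this expression with each $\alpha_b$ and $\beta_b$ truncated to $[-3\delta\kappa,3\delta\kappa]$. We have $|\xi_i|\le1$, and $\xi_i=w_i-1$ unless $i$ is bad. Since $(1-\sqrt r)^2\le\min\{(r-1)^2,|r-1|\}$, the term of colour $i$ is at most
$$C\kappa\,(E_{\mu_m}\xi_i)^2+CKm_i\,\mu_m(i\text{ bad}).$$

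Compare $\mu_m$ with the law that places each token independently in block $b$ with probability $\ell_b/N$. Under this law the $\xi_i$ are independent. Their means are negligible, because $w_i-1$ has mean zero and truncation has negligible probability. Moving one token changes $\xi_i$ by at most $CK\delta/\kappa$. By the bounded differences inequality, $\xi_i$ is sub-Gaussian with variance parameter $CK^2\delta^2/\kappa$.

The block assignment under $\pi_m$ is this law conditioned on the block sizes, an event of probability at least $(N+1)^{-K}$. Apply (2.1) to $\sum_ir_i\xi_i$ and optimize over the $r_i$. This gives
$$\kappa\sum_i(E_{\mu_m}\xi_i)^2\le CK^2\delta^2\big(H(\mu_m\mid\pi_m)+K\Lambda\big).$$
A bad colour has $m_i\le2D_i/\delta$. Substituting in (4.7),
$$\mathrm{Ent}(G^2)\le o(1)\big(N^2\mathcal E(g)+H+1\big)+C\Lambda^8E_\mu U.\tag{4.8}$$

*Step 2: bounding $U$.* Now use $K'=\lceil\Lambda^8\rceil$ blocks of nearly equal length. Put $\gamma_b=\kappa\ell_b/N$ and $t_b=\delta\gamma_b/12$. Given all block sums $q_{ib}$, the blocks are independent and uniform under $\pi$.

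Let $m_{ib}$ be the trace of block $b$, with means $\bar m_{ib}$ as in Lemma 3.1(a). Put $\bar q_b=d^{-1}\sum_i|q_{ib}|$. Since $\sum_i(2\bar m_{ib}+|q_{ib}|)=2d\gamma_b$, that lemma gives $|\bar m_{0b}-\gamma_b|\le\bar q_b/2$ and $\bar m_{ib}\le2\gamma_b$. Therefore
$$D_i\le\max_b\gamma_b+\sum_b\big(|m_{ib}-\bar m_{ib}|+|q_{ib}|+\bar q_b\big).$$
We have $\max_b\gamma_b+3\sum_bt_b\le\delta\kappa/2$. Using convexity for the terms $\bar q_b$, we get
$$U\le2\Xi+4\sum_{i,b}(|q_{ib}|-t_b)_+,\qquad \Xi=\sum_{i,b}(|m_{ib}-\bar m_{ib}|-t_b)_+.$$

A Bernoulli sum with mean $\bar m$ satisfies $\log Ee^{r(m-\bar m)}\le r^2\bar m$ for $|r|\le1$. With $r=\delta/48$, it follows that
$$E_\nu\exp\big(r(|m_{ib}-\bar m_{ib}|-t_b)_+\big)\le1+2e^{-\delta^2\gamma_b/1152}.$$
Applying Lemma 3.1(a) in each block shows that $E_\pi[e^{r\Xi}-1\mid q]$ is negligible, uniformly in $q$.

By Theorem 3.3 and tensorization, the conditional relative entropy of $\mu$ given $q$ is at most $C(N/K')^2\Lambda\,\mathcal E(g)$. Thus (2.1) gives $E_\mu\Xi\le C\Lambda^{-10}N^2\mathcal E(g)$, up to a negligible term.

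Finally, $t_b\ge4+4z_0\sum_k1/k$ for large $n$, and $(|z|-2z_0)_+\le\psi(z)/z_0$. By (4.6),
$$E_\mu\sum_{i,b}(|q_{ib}|-t_b)_+\le\frac{CK'\Lambda}{z_0}\cdot\frac{\kappa V}{\Lambda^{33}}\le C\Lambda^{-9}V.$$
Insert both estimates in (4.8). □

### 4.4. Bounding the mixing time

**Theorem 4.3.** *If $\kappa\ge\exp((\log\Lambda)^2)$, then from every initial state and for all $t\ge0$,*
$$H(t)\le o(1)+C\Lambda^{33}\,nd\,e^{-(2-o(1))\lambda t}.$$

**Proof.** For circuits, the product measure of Lemma 3.1(a) satisfies $E_\nu e^{(m_i-3\kappa)_+}\le1+e^{-\kappa}$. By (2.1),
$$E_\mu\sum_i(m_i-3\kappa)_+\le H+2\Lambda.\tag{4.9}$$

Taylor's theorem and (4.5) give, with $\Phi=\Phi_{ik}$,
$$\mathcal L\psi(\Phi)\le\lambda_k\big(-\Phi\psi'(\Phi)+2|\psi'(\Phi)|+C\kappa\psi''(\Phi)+C(m_i-3\kappa)_+\big).$$
If $|\Phi|<z_0/2$, the two middle terms are negligible. Otherwise $|\psi'(\Phi)|\ge\sqrt\kappa\,\psi''(\Phi)/e$, and they are $o(\Phi\psi'(\Phi))$. Also $z\psi'(z)\ge2\psi(z)$, because $\psi'$ is convex on $[0,\infty)$. Summing over $i$ and using (4.9), we find that along the chain
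$$V_k'\le-\lambda_k\big((2-\eta)V_k-\eta(1+H)\big)$$
for some $\eta=\eta(n)\to0$. After enlarging $\eta$, Lemmas 4.1 and 4.2 and (2.3) give
$$H'\le-\lambda\big((2-\eta)H-\eta(1+V)\big).$$

Consequently $\max\{H,V\}$ decays at rate at least $(2-o(1))\lambda$ whenever it exceeds $\sqrt\eta$. Its initial value is at most $\max\{N\log2d,\ \Lambda^{33}N^2/\kappa\}\le C\Lambda^{33}nd$. □

Pinsker's inequality now gives the upper bound of Theorem 1.3 for $d<n$.

## 5. The lower bound

### 5.1. How quickly letters disappear

Suppose that some tokens are *marked*, with equally many positive and negative marked tokens in each colour. A token keeps its colour while marked. Two marked tokens of the same colour lose their marks when they are hit, and marks are lost in no other way. At stopping times, marks may be added to pairs of tokens with equal colours and opposite signs. Let $Y(t)$ be the number of marked positive tokens.

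**Lemma 5.1.** *Let $t\ge0$ and $h>0$. Let $A$ count all pairs marked up to time $t+h$, including the initial ones. Let $A'$ count the added pairs that are not adjacent when marked. Let $W_0$ be the least $u_t$-cost of matching the initial positive marks to negative marks of the same colour. Then*
$$\frac1h\int_t^{t+h}EY(r)\,dr\le W_0+EA'+\frac{C\,EA}{\sqrt h}.$$

**Proof.** Fix $r$, and let $W(s)$ be the least $u_{r-s}$-cost of such a matching at time $s\le r$. Then $W(0)\le W_0$ and $W(r)=Y(r)$. Put $\omega(s)=\max_xu_{r-s}(x,x+1)$.

Follow a currently optimal matching. The cost of a nonadjacent pair has zero drift, and that of an adjacent pair has drift at most $2\omega(s)$. A removal raises $W$ by at most $\omega(s)$, by the triangle inequality. An addition raises it by at most $\omega(s)$ if the pair is adjacent, and by at most $1$ otherwise. By (2.5), the average of $\omega(s)\mathbf 1_{\{s\le r\}}$ over $r\in[t,t+h]$ is at most $C/\sqrt h$.

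It remains to bound the time spent adjacent. Let $S_+$ and $S_-$ count the marked occurrences of $a_ia_i^{-1}$ and $a_i^{-1}a_i$, over all $i$. Then $E\int_0^{t+h}S_+$ is the expected number of removals, which is at most $EA$. The drift of $S_+$ is at least $S_--4S_+$, so $E\int_0^{t+h}S_-\le5EA$. □

Apply the lemma to a single pair of opposite tokens, ignoring colours. The time $T$ until they are hit satisfies
$$\Pr(T>t)\le Ce^{-\lambda t}+C/N,\qquad \Pr(T>t)\le C/\sqrt t\ \text{ if they start adjacent.}\tag{5.1}$$

We also need the total rotation rate $R=\sum_iR_i$, where $R_i$ now counts all occurrences of $a_ia_i^{-1}$.

**Lemma 5.2.** *For every $d$ and every initial state,*
$$\int_0^tER(\sigma_s)\,ds\le C(\kappa+1)(t+N^2\log2d).$$

**Proof.** Let $Eg^2=1$, and let $R'$ be the sum of $R_i$ over colours with $m_i\le2\kappa+1$. Lemma 3.2(a) with one block gives
$$E[g^2R_i\mid m]\le2m_i^2G^2/N+2Nm_ih_i.$$
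Hence $E[g^2R']\le(2\kappa+1)(1+4N\mathcal E_S(g))$.

At least half of the colours have $m_j\le2\kappa$. So a rotation produces a pair counted by $R'$ with probability at least $1/2$. Use reversibility and
$$g(\sigma)^2\le2g(\sigma^{x,j})^2+2(g(\sigma^{x,j})-g(\sigma))^2$$
to obtain $E[g^2R]\le4E[g^2R']+8\mathcal E_R(g)$. Now take $g=g_s$ and integrate, using (2.3). □

### 5.2. Proof of Theorem 1.2

Fix $\varepsilon\in(0,1)$ and put $t=(1-\varepsilon)t_*$. Start from $\sigma_0=a_1^na_1^{-n}$, and write $\Phi=\Phi_{1,1}$. Then $\Phi(\sigma_0)\sim4n/\pi$ and $(\lambda_1-\lambda)t=o(1)$. By (4.5),
$$e^{\lambda_1t}(\Phi(\sigma_t)+2)\ge\Phi(\sigma_0)+Z_t,$$
where $Z$ is a martingale starting at zero with
$$EZ_t^2\le C\lambda\int_0^te^{2\lambda s}\,Em_1(\sigma_s)\,ds.$$
We claim that $EZ_t^2=o(n^2)$.

*Case 1: $\kappa\ge n^{\varepsilon/4}$.* Theorem 4.3 and (4.9) give $Em_1(\sigma_s)\le4\kappa+n^{2+o(1)}\kappa^{-1}e^{-2\lambda s}$ for $s\le t$. Therefore
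$$EZ_t^2\le C\kappa(nd)^{1-\varepsilon}+n^{2+o(1)}/\kappa=o(n^2).$$

*Case 2: $\kappa<n^{\varepsilon/4}$.* Mark the letters of colour $1$. New marked pairs are adjacent and appear at rate $R/d$. Since $\kappa\log2d\le C(\kappa+1)\Lambda$, Lemma 5.2 gives $EA\le CN(\kappa+1)^2\Lambda$ up to time $t+N^2$.

By Lemma 5.1, the average of $Em_1$ over $[s,s+N^2]$ is at most $Cne^{-\lambda s}+C(\kappa+1)^2\Lambda$. As $e^{\lambda t}\le n^{1-\varepsilon}$,
$$EZ_t^2\le Cne^{\lambda t}+C(\kappa+1)^2\Lambda e^{2\lambda t}=o(n^2).$$

In both cases, with probability tending to one,
$$\Phi(\sigma_t)\ge\tfrac12ne^{-\lambda t}\ge\tfrac12n^{\varepsilon/2}\sqrt{\max\{\kappa,1\}}.$$
Under $\pi$, on the other hand, (4.5) and Theorem 3.3 give $|E\Phi|\le2$ and $\mathrm{Var}(\Phi)\le C\kappa$. By Chebyshev's inequality, the total variation distance at time $t$ tends to one. □

## 6. The upper bound in high dimension

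Put $\rho=(\log\Lambda)^2$ and $T_0=\rho/\lambda$, and assume $\kappa\le e^{-\rho}$. In this section $A\lesssim B$ means $A\le\Lambda^CB$ for an absolute constant $C$. We construct a coupling that shrinks the expected Hamming distance by a factor $\lesssim e^{-\rho}$ in time $T_0$.

### 6.1. Interactions between pairs are rare

Regard each rotation as the *birth* of two new letters, even if the colour does not change. Letters are compared by age, the initial ones being the oldest. A birth and its letters are *intact* until one of its tokens is rotated again. A rotation is *regular* if it acts on the two letters of an intact birth, and *crossing* otherwise. The *term* of a birth lasts until its two tokens are next hit together.

A birth *strikes* another token $z$ if it receives the current colour of $z$, and $z$ is adjacent to one of its tokens at some time during its term. Thus, if the younger letter in a crossing rotation is intact, its birth strikes the other token.

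A birth $B$ *threatens* a token $a$ if it strikes some token $z$ and one of the following holds.

1. $B$ contains $a$.
2. $z=a$.
3. $B$ occurs during the term of an earlier birth $B'$, where $B'$ contains $a$ or $z$, and these two tokens have the same colour just after $B'$.

In the next lemma the chain may start from any word. It may also start at a rotation whose colour is about to be drawn.

**Lemma 6.1.**

(a) *The expected number of births in $[0,T_0]$ that threaten a given token is $\lesssim\kappa$.*

(b) *Except with negligible probability, no colour has more than $\Lambda$ intact births at any time in $[0,T_0]$.*

**Proof.** Divide the successive births containing a token into *runs*, starting a new run at each crossing rotation. Let $Q(T)$ be the largest expected number of runs of a token in $[0,T]$, over all tokens and starts. This function is continuous and $Q(0)=1$. Fix $T\le T_0$ and write $Q=Q(T)$.

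By (5.1) and the displacement bound of Section 2.3, a birth at distance $r$ from $z$ strikes $z$ with conditional probability $\lesssim1/(dr)$. Summing over $z$, a birth strikes some token with probability $\lesssim1/d$.

The occupation and displacement bounds of Section 2.3 give, for distinct tokens $p,p',z$ and $t\le T_0$,
$$\Pr(p,p'\text{ adjacent at }t)\lesssim(1+t)^{-1/2},\qquad E\,\frac{\mathbf 1\{p,p'\text{ adjacent at }t\}}{\mathrm{dist}(z,\{p,p'\})}\lesssim(1+t)^{-1}.$$
All births in a run are hits of the same two tokens. So for $s\le T$, the expected number of births containing $p$ in $[0,s]$ is $\lesssim Q\sqrt{1+s}$. The expected sum of their reciprocal distances to $z$, over those not containing $z$, is $\lesssim Q$.

Use the second estimate for tokens $p$ that start within $8\Lambda^2\sqrt{1+s}$ of $z$. Use the first for the others, whose distances to $z$ remain comparable to their initial values except with negligible probability. Summing over $p$,
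$$E\,\#\{\text{births in }[0,s]\text{ that strike }z\}\lesssim Q\sqrt{1+s}/d.\tag{6.1}$$

As $\sqrt{T_0}\lesssim N$, threats of the first two kinds have expected number $\lesssim Q\kappa$ in $[0,T]$.

For the third kind, count the possible pairs $(B',z)$. In expectation, $\lesssim QN$ births contain $a$, and each has at most $2+N/d$ choices of $z$. There are $\lesssim QN^2$ other births, and each receives the colour of $a$ with probability $1/d$. So the expected number of pairs is $\lesssim QN$.

Split the term of $B'$ into dyadic intervals. It reaches length $2^k$ with probability $O(2^{-k/2})$, by (5.1). The Markov property and (6.1) show that $z$ is struck by $\lesssim Q/d$ births in this term before time $T$, in expectation. Altogether, the expected number of threats in $[0,T]$ is $\lesssim Q^2\kappa$.

We now bound $Q$. Another run of $a$ can begin only after a crossing rotation breaks the last birth $B_0$ of the current run. Consider the first crossing rotation, in the colour of $B_0$, that involves a letter no older than $B_0$. Until then all such letters are intact. Hence the birth $B$ of the younger rotated letter strikes the other token $z$.

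If $B=B_0$, this is a threat to $a$ of the first kind. Otherwise it is a threat of the third kind: take $B'=B_0$ if $z$ is older than $B_0$, and take the birth of $z$ if not.

So, given the past at its start, each run is followed by another before time $T$ with probability $\lesssim Q^2\kappa$. If $Q(T)\le3$, this probability is at most $1/2$, and hence $Q(T)\le2$. By continuity $Q(T_0)\le2$, which proves (a).

For (b), the same argument shows that every token has at most $\Lambda^2$ runs, except with negligible probability. Condition on the clocks, and fix a ring time $t$ and a colour $j$. Each run has at most one birth whose term includes the instant just after $t$. Reveal the colours in order. Among the first $N\Lambda^2$ such births, at least $k=\lceil\Lambda\rceil$ receive colour $j$ with probability at most $(N\Lambda^2/d)^k/k!$. The sum over $j$ and $t$ has negligible expectation. □

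### 6.2. The coupling

We couple two copies on $[0,T_0]$, the second of them stationary. Each letter is *clean*, *loose* or *paired*. Loose and paired letters are called *dirty*. Initially the letters of a colour are clean if that colour has the same letters at the same positions in both copies. All other letters are loose.

**Coupling of the two chains.**

1. Both copies use the same rotation clocks and the same new colours.
2. A crossing rotation in either copy is an *incident* if one of its letters is not loose and is no older than some dirty letter of that colour in that copy. Just before an incident, make every letter of that colour loose, in both copies.
3. A rotation of two clean letters produces clean letters. A rotation of two dirty letters produces a *pair* of paired letters. A pair keeps its identity through regular rotations.
4. Whenever both copies have an unlinked pair, *link* two such pairs, matching tokens by sign. A link is cut when either pair is made loose.
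5. Both copies use the same swap clocks, with one exception. If linked tokens lie at opposite ends of an edge, the copies swap independently on that edge.

Each copy is a faithful copy of the chain with respect to the joint filtration. The following properties are preserved.

- The clean letters agree in the two copies and are balanced in each colour.
- A letter at least as old as a loose letter of its colour and copy is loose.
- Every pair is an intact birth.

To check this, consider a rotation involving a dirty letter $a$. If it is regular, both letters have the same status. If it is an incident, both have just been made loose. If it is crossing and is not an incident, then $a$ is loose. The other letter is then loose too, by rule 2 if it is younger and by the second property otherwise. Thus no rotation mixes statuses. Independent swaps occur only between two dirty positions, so they do not move clean letters.

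Let $D(t)$ be the Hamming distance between the copies. Let $X$ be the initial number of dirty letters, and let $J$ count the letters made loose at incidents, both taken over the two copies.

**Lemma 6.2.** *Up to negligible terms, $EX\lesssim ED(0)$ and $EJ\lesssim\kappa\,EX$.*

**Proof.** By Lemma 3.1(a), $\pi(\max_im_i\ge k)\le e(n+1)d\kappa^k/k!$, which is negligible for $k=\lceil\Lambda\rceil$. The jump rate is at most $2N$. So, except with negligible probability, the stationary copy has at most $2\Lambda$ letters of each colour throughout $[0,T_0]$.

At most $2D(0)$ colours are initially dirty, which proves the first bound. With Lemma 6.1(b), we also see that each incident makes $O(\Lambda)$ letters loose, outside an event of negligible probability. That event contributes negligibly to $EJ$, since $J$ is at most $2N$ times the number of rings.

Consider an incident, and let $a$ be the dirty letter in rule 2. Just before the incident, every non-loose letter of its colour that is no older than $a$ is intact. Indeed, such a letter is not an initial letter, by the second property. Its partner cannot have been taken by a crossing rotation, since that would have been an earlier incident and would have made it loose.

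The younger rotated letter is therefore intact, and its birth $B$ strikes the other token $z$. There are four cases.

- If $B$ contains $a$, it threatens $a$.
- If $z$ is dirty, then $B$ threatens $z$.
- If $z$ is clean and no older than $a$, then $z$ is intact. So $B$ threatens $a$, with $B'$ the birth of $z$.
- In the remaining case $z$ is clean and older than $a$, so $a$ is paired. Then $B$ threatens $a$, with $B'$ the birth of $a$.

In each case the threatened token was already dirty at the births concerned. Otherwise a later incident in this colour would have made their letters loose.

A birth accounts for at most one incident, and at most $X+J$ tokens ever become dirty. Apply Lemma 6.1(a) from the time at which each token becomes dirty. This gives $EJ\lesssim\kappa(EX+EJ)$, up to a negligible term. Since $\Lambda^C\kappa\to0$, the second bound follows. □

### 6.3. Bounding the mixing time

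**Lemma 6.3.** *Up to a negligible term, $ED(T_0)\lesssim e^{-\rho}ED(0)$.*

**Proof.** We omit negligible terms. Let $Y(t)$ be the number of loose positive letters in the two copies. Loose letters obey the rules of Lemma 5.1, and $Y$ increases only at incidents. Taking $h=N^2$ and using Lemma 6.2, we get, for $t\le T_0$,
$$EY(t)\le C\big(e^{-\lambda t}EX+EX/N+EJ\big)\lesssim e^{-\lambda t}EX.$$

Each new link requires a new pair or a cut link. So at most $Y(t)+2J$ links are formed after time $t$.

While a link lasts, each token and its counterpart move as independent walks until they meet, and then stay together. Once both ends have met, the next hit of the pair gives it the same colour in both copies. From then on the two pairs agree. By (2.5) and (5.1), a link formed at time $t$ is still present at $T_0$ without agreement with probability $\lesssim e^{-\lambda(T_0-t)}$. Summing over $O(\rho)$ intervals of length $1/\lambda$, the expected number of such links is $\lesssim e^{-\rho}EX$.

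The copies have equally many dirty letters, so there are at most $Y(T_0)$ unlinked pairs. Every disagreement lies at a loose letter, an unlinked pair or a link without agreement. The lemma now follows from $EX\lesssim ED(0)$. □

**Proof of Theorem 1.3.** Theorem 1.2 gives the lower bound, and Theorem 4.3 gives the upper bound for $d<n$. For $d>n$, repeat the coupling on $k=\lceil(1+\varepsilon/2)\Lambda/\rho\rceil$ consecutive intervals, resetting ages and statuses each time. Then
$$ED(kT_0)\le N(\Lambda^Ce^{-\rho})^k+o(1)=o(1),$$
because $\log\Lambda=o(\rho)$. Here $t_*=\Lambda/\lambda$, so $kT_0\le(1+\varepsilon)t_*$ for large $n$. The coupling inequality completes the proof. □

## 7. Conclusions

The relaxation time bound $O(dn^8)$ of [14] can be lowered to $O(n^3)$, and no further, in every dimension. Outside the window $|\log(d/n)|<(\log\log n)^2$, the dimension changes the leading term of the mixing time by a factor of at most two.

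We have not proved cutoff inside this window. There a typical colour has too few letters for the concentration estimates of Section 4, while pairs share colours too often for the coupling of Section 6. Theorems 1.1 and 1.2 place the mixing time between $(32/\pi^2-o(1))n^3\log n$ and $O(n^3\log^2n)$ in this range. We expect the lower bound to be correct.

## References

[1] Aldous, D. (1983) Random walks on finite groups and rapidly mixing Markov chains. In *Séminaire de Probabilités XVII*, Lecture Notes in Mathematics **986**, Springer, pp. 243–297.

[2] Caputo, P., Liggett, T. M. and Richthammer, T. (2010) Proof of Aldous' spectral gap conjecture. *J. Amer. Math. Soc.* **23** 831–851.

[3] Caputo, P. and Sohier, J. (2017) Convergence to equilibrium for a directed $(1+d)$-dimensional polymer. *Ann. Fac. Sci. Toulouse Math.* **26** 289–318.

[4] Chen, G.-Y. and Saloff-Coste, L. (2013) Comparison of cutoffs between lazy walks and Markovian semigroups. *J. Appl. Probab.* **50** 943–959. Numbering as in arXiv:1304.4587.

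[5] Cryan, M., Guo, H. and Mousa, G. (2021) Modified log-Sobolev inequalities for strongly log-concave distributions. *Ann. Probab.* **49** 506–525. Numbering as in arXiv:1903.06081.

[6] Defant, C. (2026) Cutoff for the adjacent transposition shuffle on a cycle. arXiv:2609.40076.

[7] Diaconis, P. and Saloff-Coste, L. (1996) Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* **6** 695–750.

[8] Grunewald, N., Otto, F., Villani, C. and Westdickenberg, M. G. (2009) A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.* **45** 302–351.

[9] Hermon, J., Kozma, G. and Salez, J. (2026) Universality of cutoff for the exclusion process. arXiv:2609.31187.

[10] Jerrum, M., Son, J.-B., Tetali, P. and Vigoda, E. (2004) Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Ann. Appl. Probab.* **14** 1741–1765.

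[11] Lacoin, H. (2016) Mixing time and cutoff for the adjacent transposition shuffle and the simple exclusion. *Ann. Probab.* **44** 1426–1487.

[12] Levin, D. A. and Peres, Y. (2017) *Markov Chains and Mixing Times*, 2nd edn, American Mathematical Society.

[13] Liggett, T. M. (1985) *Interacting Particle Systems*, Springer.

[14] Martin, R. and Randall, D. (2006) Disjoint decomposition of Markov chains and sampling circuits in Cayley graphs. *Combin. Probab. Comput.* **15** 411–448.

[15] Watson, G. N. (1944) *A Treatise on the Theory of Bessel Functions*, 2nd edn, Cambridge University Press.

[16] Weissler, F. B. (1980) Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.* **37** 218–234.

[17] Wilson, D. B. (2004) Mixing times of lozenge tiling and card shuffling Markov chains. *Ann. Appl. Probab.* **14** 274–325.
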